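# Ultraconservative Online Algorithms for Multi-Prototype Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online multiclass learning when each class is described by several prototype vectors and is scored by the best of them. Crammer and Singer (2003) analyzed ultraconservative algorithms with one prototype per class and left the case of several prototypes open. We solve this problem and determine how many prototypes a solution must keep. Suppose that $s$ prototypes per class separate the data with margin $\gamma$. We describe a family of ultraconservative algorithms that attains the single-prototype mistake bound up to logarithmic factors, in any dimension, using $s^{O(1/\gamma^2)}$ prototypes per class. We then show that this growth is unavoidable. For every $s\ge2$, a deterministic algorithm with any polynomial mistake bound needs $s^{\gamma^{-2+o(1)}}$ prototypes, whatever its update rule and running time. For $s\ge1/\gamma$ the exponent is $\Theta(1/\gamma^2)$. In particular, adding one prototype to a two-class linear target raises the number of prototypes that the learner needs from two to $\exp(\gamma^{-2+o(1)})$. The algorithms regularize a distribution over prototype sets at many scales. The lower bound for two prototypes uses the low rank, in positive characteristic, of the incidence matrix of points and curves.

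## 1. Introduction

This paper determines how many prototypes an online algorithm needs in order to learn a prototype classifier. Such a classifier stores labeled vectors and gives an instance the label of the vector with the highest similarity-score. With one prototype per class, every class occupies a convex region. A class made of several clusters, such as a character that can be written in several ways, calls for more.

We work in the mistake bound model. Crammer and Singer (2003) showed that if one prototype per class separates the data with margin $\gamma$, then every member of a simple family of algorithms makes at most $2\|\mathbf M^*\|^2/\gamma^2$ mistakes on instances in the unit ball. Here $\mathbf M^*$ is the matrix of separating prototypes. Their algorithms are *ultraconservative*: an update touches only the correct class and the classes that scored at least as high. In their summary they propose algorithms with several prototypes per class as a direction for research, and observe that their approach does not readily extend to it.

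We show that the extension exists, with nearly the same mistake bound, provided that the learner may keep many more prototypes than the target. If the target has $s\ge2$ prototypes per class, then the number needed per class for a polynomial mistake bound is

$$s^{\gamma^{-2+o(1)}} .$$

The lower bound uses no complexity assumption. It holds for every deterministic algorithm that predicts with prototypes, ultraconservative or not.

Section 3 gives a simple update whose mistake bound and running time are polynomial for every fixed margin. Section 4 describes the main family of algorithms and analyzes it in the separable and non-separable cases. These algorithms have a nearly optimal mistake bound, but we make no claim about their running time. Section 5 develops the lower bound argument and applies it to targets with many prototypes. Section 6 treats two prototypes, which requires an algebraic construction, and combines the bounds.

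**Related Work** Algorithms with several prototypes per class include learning vector quantization (see Crammer et al., 2002), multi-prototype support vector machines (Aiolli and Sperduti, 2005) and multi-hyperplane machines (Wang et al., 2011; Djuric et al., 2020). Their analyses concern generalization or convergence. Christiansen (2013) bounded the number of prototypes stored by the condensed nearest neighbor rule of Hart (1968), in terms of a margin in a feature space that depends on the sample. We know of no earlier bound, for a deterministic prototype algorithm, that is polynomial in $s$ and $1/\gamma$ and free of the dimension.

Intersections of halfspaces with a margin are a special case of our targets. Klivans and Servedio (2008) and Goel and Klivans (2019) learn them with kernels, at a cost that is superpolynomial in $1/\gamma$. Gottlieb et al. (2018) and Patel and Vempala (2026) give batch algorithms that output polyhedra. Online, general results give good bounds for predictors that vote or randomize (Rakhlin et al., 2015; Hanneke et al., 2021; Daskalakis and Golowich, 2022). Those predictors are not deterministic prototype classifiers.

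Our adversary follows the approximate fingerprint method of Angluin (1990). In the terminology of Hanneke et al. (2021), we bound a dual Helly number from below. Maass and Turán (1994) proved a lower bound for learning two halfplanes on a grid with hypotheses of the same form. Our bounds allow exponentially larger hypotheses.

We also borrow several techniques. Section 4 uses the regularized-leader view of additive updates (Shalev-Shwartz and Singer, 2007). Its regularizer combines chaining with Gaussian smoothing, whose use in online learning is discussed by Abernethy et al. (2014). The rank estimate in Section 6 is the digit argument of Guo et al. (2013) for lifted codes, which Lavauzelle and Nardi (2021) carried over to curves. The Fourier step that follows it is modeled on the smoothing of lattices (Micciancio and Regev, 2007).

## 2. Preliminaries

An algorithm receives examples $(x^1,y^1),(x^2,y^2),\ldots$, where $x^t$ lies in the Euclidean unit ball of a finite-dimensional space and $y^t\in\{1,\ldots,k\}$. Its hypothesis consists of finite sets of prototypes $W_1,\ldots,W_k$, which are fixed before $x^t$ arrives. The score of class $r$ is

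$$H_r(x)=\max_{w\in W_r}w\cdot x .$$

The prediction is the class of the highest-scoring prototype. Ties are broken by an ordering of the prototypes that is part of the hypothesis. The *error set* of $(x,y)$ is $E=\{r\ne y:H_r(x)\ge H_y(x)\}$.

**Definition 1 (Ultraconservative)** *An algorithm is ultraconservative if it changes nothing when $E$ is empty, and otherwise changes only sets $W_r$ with $r\in E\cup\{y\}$.*

When every $W_r$ is a singleton, this is the definition of Crammer and Singer.

A *competitor* $\mathbf M^*=(U_1^*,\ldots,U_k^*)$ consists of $k$ matrices with $s$ rows each. Every row has norm at most one, and rows may repeat. We write $F_r(x)$ for the largest entry of $U_r^*x$, and $\|\mathbf M^*\|^2=\sum_r\|U_r^*\|^2\le ks$ for the squared Frobenius norm. The margin of the competitor on $(x,y)$ is

$$F_y(x)-\max_{r\ne y}F_r(x).$$

A sequence is *$(s,\gamma)$-separable* if some competitor has margin at least $\gamma$ on all its examples. Throughout, $0<\gamma\le1$.

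In Section 3 the learner's prototypes carry additive offsets, which amounts to appending a constant coordinate to the instances. The lower bounds allow offsets too.

## 3. From One Prototype to Many

Hart's rule stores each misclassified instance as a new prototype. We modify it so that the new prototype moves only a short way from the erring prototype toward the instance. Each prototype has a center $c$, a depth $j$ and a label. Its score is

$$c\cdot x-\tfrac12\|c\|^2-\tfrac12\eta^2j ,$$

so the winner minimizes $\|x-c\|^2+\eta^2j$. A class with no prototype has score $-\infty$. The algorithm appears in Figure 1. It is ultraconservative because it changes only the predicted class and the correct class, and only on mistakes.

> **Initialize:** Set $\eta=\gamma^2/8$. Create one prototype with center $0$, depth $0$ and label $1$.
>
> **Loop:** For $t=1,2,\ldots$
> - Predict the label of the winning prototype. Let $c$ be its center and $j$ its depth.
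> - If the prediction differs from $y^t$:
>   1. Change the label of the winner to $y^t$.
>   2. Add a child with center $c+\eta(x^t-c)$, depth $j+1$ and label $y^t$.

*Figure 1: A damped prototype-growing algorithm.*

**Theorem 2** *On an $(s,\gamma)$-separable sequence, the algorithm of Figure 1 makes at most $(1+32ks/\gamma^2)^{2+64/\gamma^4}$ mistakes.*

**Proof** Fix a prototype with center $c$ and depth $j$. If it wins on $x$, set $z=x-c$. Comparison with the initial prototype gives $\|z\|^2+\eta^2j\le1$. Hence $\|z\|\le1$ and $j\le\eta^{-2}$.

Suppose that it errs on $x$ and later wins on $x'$, and set $z'=x'-c$. Comparison with the child created for $x$ gives $\|z'\|^2\le\|z'-\eta z\|^2+\eta^2$. Therefore $z\cdot z'\le\eta$.

Call a mistake of this prototype *far* if $|u\cdot z|\ge\gamma/2$ for some row $u$ of the competitor. If $L$ far mistakes share the row $u$ and the sign of $u\cdot z$, then

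$$(L\gamma/2)^2\le\Big\|\sum z\Big\|^2\le L+L^2\eta ,$$

so $L\le8/\gamma^2$. The prototype thus makes at most $16ks/\gamma^2$ far mistakes.

On any other mistake, $|F_r(x)-F_r(c)|<\gamma/2$ for all $r$, so the correct label is the unique maximizer of $F_r(c)$. The prototype then takes this label, and its next mistake must be far. It follows that each prototype makes at most $1+32ks/\gamma^2$ mistakes. Every mistake creates one child, and the resulting tree has depth at most $1+\eta^{-2}$. Counting its nodes proves the theorem. ■

The bound does not depend on the dimension, but it is far from the single-prototype bound. We now close this gap.

## 4. A Family of Multi-Prototype Algorithms

A label does not reveal which prototype of its class is responsible for it. We therefore keep, for each class, a probability distribution $\pi$ on the compact set $\mathcal U$ of $s$-row matrices whose rows $U_1,\ldots,U_s$ lie in the unit ball. Its mean score is

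$$F_\pi(x)=\mathbb E_{U\sim\pi}\max_i U_i\cdot x .$$

We first show that the mean score can be replaced by a bounded number of prototypes. We use Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18). It provides a universal constant $c_0>0$ such that, for a standard Gaussian vector $g$ and a finite set $W$ with pairwise distances at least $\epsilon$,

$$\mathbb E\max_{w\in W}w\cdot g\ge c_0\,\epsilon\sqrt{\ln|W|}.$$

**Lemma 3** *There is a universal constant $C_0$ with the following property. For every $\pi$ there is a set $W(\pi)$ of at most $s^{C_0/\gamma^2}$ vectors such that, for all $\|x\|\le1$,*

$$F_\pi(x)-\gamma/8\le\max_{w\in W(\pi)}w\cdot x\le F_\pi(x).$$

**Proof** The function $F_\pi$ is finite, convex and positively homogeneous. Hence $F_\pi(x)=\max_{w\in K}w\cdot x$ for a nonempty compact convex set $K$. Let $W(\pi)$ be a maximal subset of $K$ with pairwise distances at least $\gamma/8$. Every point of $K$ is within $\gamma/8$ of this set, which gives the two inequalities.

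The expected maximum of $s$ centered Gaussians of variance at most one is at most $\sqrt{2\ln s}$. Therefore

$$c_0\frac\gamma8\sqrt{\ln|W(\pi)|}\le\mathbb E\,F_\pi(g)\le\sqrt{2\ln s},$$

and we may take $C_0=128/c_0^2$. ■

Next we need a substitute for the squared norm of a prototype. Set

$$\kappa=\sqrt{2\ln(2s)},\qquad J=\lceil\log_2(16\kappa/\gamma)\rceil,\qquad A=3\kappa^2(J+1),\qquad\sigma_j=2^{-j}.$$

Let $G$ be a matrix of independent standard Gaussians, independent of $U\sim\pi$. Denote by $\pi_j$ the law of $U+\sigma_jG$ and by $\nu_j$ the law of $\sigma_jG$. Define

$$\Psi(\pi)=\sum_{j=0}^J\sigma_j^2\,D_{\rm KL}(\pi_j\|\nu_j).$$

For a point mass,

$$\Psi(\delta_U)=\tfrac12(J+1)\|U\|^2. \tag{1}$$

By convexity of relative entropy, $\Psi$ is finite for every $\pi$.

Let $f_x(U)$ be $\max_iU_i\cdot x$ clipped to $[-1,1]$. The clipping has no effect on $\mathcal U$. For every matrix $U$ and every $\|x\|\le1$,

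$$\mathbb E\,|f_x(U+\sigma G)-f_x(U)|\le\sigma\,\mathbb E\max_i|G_i\cdot x|\le\sigma\kappa. \tag{2}$$

The smoothed score $S_\pi(x)=\int f_x\,d\pi_J$ therefore satisfies

$$|S_\pi(x)-F_\pi(x)|\le\gamma/16. \tag{3}$$

The family of algorithms is given in Figure 2. Its constraints on $\tau$ are those of Crammer and Singer's additive family. The maximum in the update exists because the distributions on $\mathcal U$ form a weakly compact set, on which $L_r$ is continuous and $\Psi$ is lower semicontinuous.

> **Initialize:** Set $\eta=\gamma/(4A)$. For each class set $L_r\equiv0$, $\pi^r=\delta_0$ and $W_r=\{0\}$.
>
> **Loop:** For $t=1,2,\ldots,T$
> - Predict with $W_1,\ldots,W_k$, receive $y^t$ and compute $E$.
> - If $E\ne\emptyset$, choose any $\tau_1^t,\ldots,\tau_k^t$ such that:
>   1. $\tau_{y^t}^t=1$ and $\sum_r\tau_r^t=0$.
>   2. $\tau_r^t\le0$ for $r\in E$, and $\tau_r^t=0$ for $r\notin E\cup\{y^t\}$.
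> - In that case, for each $r$ with $\tau_r^t\ne0$:
>   1. Add the functional $\pi\mapsto\eta\tau_r^tS_\pi(x^t)$ to $L_r$.
>   2. Let $\pi^r$ maximize $L_r(\pi)-\Psi(\pi)$, and set $W_r=W(\pi^r)$.

*Figure 2: A family of ultraconservative multi-prototype algorithms.*

### 4.1 Analysis

The following lemma bounds the effect of a single update.

**Lemma 4** *Let $L$ be a linear functional and let $\pi$ maximize $\Gamma=L-\Psi$. For every distribution $\pi'$, real $\alpha$ and $\|x\|\le1$,*

$$\Gamma(\pi')+\alpha S_{\pi'}(x)\le\Gamma(\pi)+\alpha S_\pi(x)+\tfrac12A\alpha^2.$$

**Proof** Put $\Delta^2=\sum_j\sigma_j^2\|\pi_j-\pi_j'\|_1^2$, where the norm is the $L_1$ distance between densities.

We first bound the change in $S$. Write $P_\sigma f(U)=\mathbb Ef(U+\sigma G)$. Set $g_0=f_x$ and $g_j=f_x-P_{\sqrt3\sigma_j}f_x$ for $j\ge1$. Since $P_{\sigma_j}P_{\sqrt3\sigma_j}=P_{\sigma_{j-1}}$, the sum $\sum_jP_{\sigma_j}g_j$ telescopes to $P_{\sigma_J}f_x$. Thus

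$$S_\pi(x)=\sum_{j=0}^J\int g_j\,d\pi_j ,$$

and likewise for $\pi'$. We have $|g_j|\le\sqrt3\kappa\sigma_j$, by Equation (2) for $j\ge1$ and by the clipping for $j=0$. The Cauchy–Schwarz inequality gives

$$|S_{\pi'}(x)-S_\pi(x)|\le\sqrt A\,\Delta. \tag{4}$$

Next we bound the change in $\Gamma$. Let $\pi^\lambda=(1-\lambda)\pi+\lambda\pi'$ with $0<\lambda<1$. By Pinsker's inequality,

$$\begin{aligned}
&(1-\lambda)D_{\rm KL}(\pi_j\|\nu_j)+\lambda D_{\rm KL}(\pi'_j\|\nu_j)-D_{\rm KL}(\pi_j^\lambda\|\nu_j)\\
&\qquad=(1-\lambda)D_{\rm KL}(\pi_j\|\pi_j^\lambda)+\lambda D_{\rm KL}(\pi'_j\|\pi_j^\lambda)\ \ge\ \tfrac12\lambda(1-\lambda)\|\pi_j-\pi'_j\|_1^2 .
\end{aligned}$$

Consequently,

$$\Gamma(\pi)\ge\Gamma(\pi^\lambda)\ge(1-\lambda)\Gamma(\pi)+\lambda\Gamma(\pi')+\tfrac12\lambda(1-\lambda)\Delta^2 .$$

Rearranging, dividing by $\lambda$ and letting $\lambda\to0$ gives $\Gamma(\pi')\le\Gamma(\pi)-\Delta^2/2$. Together with Equation (4) and $|\alpha|\sqrt A\,\Delta-\Delta^2/2\le A\alpha^2/2$, this proves the lemma. ■

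We can now prove the main theorem of the section. It covers separable and non-separable sequences together.

**Theorem 5** *Every algorithm of Figure 2 is ultraconservative and keeps at most $s^{C_0/\gamma^2}$ prototypes per class. For any input sequence and any competitor $\mathbf M^*$, let*

$$d^t=\max\Big\{0,\ \gamma-F_{y^t}(x^t)+\max_{r\ne y^t}F_r(x^t)\Big\}.$$

*Then the number of mistakes is at most*

$$48(J+1)^2\ln(2s)\,\frac{\|\mathbf M^*\|^2}{\gamma^2}+\frac4\gamma\sum_td^t .$$

**Proof** The first sentence follows from the constraints on $\tau$ and from Lemma 3. Every mistake causes an update. Let $m$ be the number of updates, and let sums over $t$ range over those rounds.

We bound $\Phi=\sum_r\max_\pi(L_r(\pi)-\Psi(\pi))$ from above and below. Initially $\Phi=0$. The constraints give $\sum_r|\tau_r^t|=2$ and $\sum_r(\tau_r^t)^2\le2$. Let $S_r^t$ denote $S_{\pi^r}(x^t)$ just before the update. By Lemma 4, the final value of $\Phi$ satisfies

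$$\Phi\le\eta\sum_{t,r}\tau_r^tS_r^t+A\eta^2m .$$

Evaluating each maximum at the point mass $\delta_{U_r^*}$ and using Equation (1) gives

$$\Phi\ge\eta\sum_{t,r}\tau_r^tS_{\delta_{U_r^*}}(x^t)-\tfrac12(J+1)\|\mathbf M^*\|^2 .$$

On each update, $\sum_r\tau_r^tF_r(x^t)\ge\gamma-d^t$. Also $\sum_r\tau_r^tH_r(x^t)\le0$, because the negative coefficients lie in the error set. Equation (3) and Lemma 3 give

$$|S_{\delta_{U_r^*}}(x^t)-F_r(x^t)|\le\gamma/16,\qquad|S_r^t-H_r(x^t)|\le3\gamma/16 .$$

Therefore

$$\sum_r\tau_r^t\big(S_{\delta_{U_r^*}}(x^t)-S_r^t\big)\ge\gamma/2-d^t .$$

Comparing the two bounds on $\Phi$, we get

$$\frac{m\gamma}2-\sum_td^t\le\frac{(J+1)\|\mathbf M^*\|^2}{2\eta}+A\eta m .$$

Substituting $\eta=\gamma/(4A)$ and $A=6(J+1)\ln(2s)$ completes the proof. ■

For $s=1$ the algorithms keep one prototype per class. For any $s$, the bound on separable sequences is $ks/\gamma^2$ up to logarithmic factors, and no deterministic algorithm can improve on this order.

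To see this, present orthonormal instances and give each class a quota of $s\lfloor\gamma^{-2}\rfloor$ of them. For $(k-1)s\lfloor\gamma^{-2}\rfloor$ rounds at least two classes are below quota, so the adversary can contradict every prediction. Now split each class into $s$ groups of size at most $\gamma^{-2}$, and take $\gamma$ times the sum of each group as a prototype. This competitor has margin $\gamma$.

## 5. A Lower Bound for Many Prototypes

We turn to the number of prototypes, and from now on use two classes. The only property of the learner's hypothesis that we need is that each prototype wins on a convex set. The bounds therefore also hold for prototypes with offsets, for Euclidean nearest-prototype rules, and for decision trees with linear tests and $N$ leaves.

For $v\in[-1,1]^n$ define the instance

$$x_v=\tfrac1{\sqrt2}\big(1,\ v/\sqrt n\big).$$

Given a nonempty set $V\subseteq\{-1,1\}^n$, an *$N$-mean* of $V$ is the average of a subset with at least $|V|/N$ elements.

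**Lemma 6** *Suppose that a random competitor has the following two properties.*

1. *For each $v\in V$, it has margin at least $\gamma$ on $(x_v,2)$ with probability at least $1-\delta$.*
2. *For each $N$-mean $z$ of $V$, it has margin at least $\gamma$ on $(x_z,1)$ with probability at least $1-\delta$.*

*Then every deterministic algorithm with at most $N$ prototypes makes at least $1/\delta-1$ mistakes on a sequence that one of the competitors separates with margin $\gamma$.*

**Proof** Let $Z$ be the finite set of examples named in the two properties. Every hypothesis with at most $N$ prototypes errs on some element of $Z$. Indeed, suppose that it predicts $2$ on every $x_v$ with $v\in V$. Then one prototype of class $2$ wins on at least $|V|/N$ of these instances. By convexity it also wins on their average, which appears in $Z$ with label $1$.

For $\lceil1/\delta\rceil-1$ rounds, present an element of $Z$ on which the current hypothesis errs. This sequence does not depend on the competitor. By the union bound, some competitor has margin at least $\gamma$ on all of it. ■

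Appendix A extends the lemma to independent examples, for randomized algorithms that change their state only on mistakes. To verify the second property we use a standard estimate.

**Lemma 7** *Suppose that a uniformly random $v\in V$ satisfies $\mathbb E\,e^{b\cdot v}\le Ke^{\|b\|^2/2}$ for all $b\in[-1,1]^n$. Then every $N$-mean $z$ satisfies $\|z\|^2\le2\ln(KN)$.*

**Proof** Apply Jensen's inequality on the subset whose average is $z$. Since $z\in[-1,1]^n$,

$$e^{\|z\|^2}\le N\,\mathbb E\,e^{z\cdot v}\le KNe^{\|z\|^2/2}.\qquad■$$

**Theorem 8** *There are universal constants $c>0$ and $s_0$ such that the following holds for $s\ge s_0$, $\gamma\le1/12$ and $N\ge2$. Every deterministic algorithm with at most $N$ prototypes makes at least*

$$\min\left\{e^{\sqrt s/4},\ \frac1s\exp\Big(\frac{c\ln^2s}{\gamma^2\ln N}\Big)\right\}-1$$

*mistakes on some $(s,\gamma)$-separable sequence.*

**Proof** Let $n=\lfloor\ln s/(600\gamma^2)\rfloor$ and $V=\{-1,1\}^n$. For large $s_0$ we have $n\ge\ln s/(1200\gamma^2)$ and $(6\gamma)^2n\ge2$. Give class $1$ the prototype $(4\gamma,0)$. Give class $2$ the prototypes $(0,\theta_i/\sqrt n)$, where $\theta_1,\ldots,\theta_s$ are independent uniform sign vectors.

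The margin on $(x_v,2)$ is at least $\gamma$ if $\theta_i\cdot v\ge6\gamma n$ for some $i$. By Equation (6) in Appendix A, each $i$ achieves this with probability at least $\frac14e^{-288\gamma^2n}\ge\frac14s^{-1/2}$. All of them fail with probability at most $e^{-\sqrt s/4}$.

The margin on $(x_z,1)$ is at least $\gamma$ if $\theta_i\cdot z\le2\gamma n$ for all $i$. Lemma 7 applies with $K=1$, so an $N$-mean has $\|z\|^2\le2\ln N$. By Hoeffding's inequality and the union bound, the failure probability is at most $s\exp(-\gamma^2n^2/\ln N)$. Lemma 6 now gives the theorem with $c=1200^{-2}$. ■

## 6. A Lower Bound for Two Prototypes

The previous proof gives each instance $s$ chances to receive a high score. With only two prototypes, $\theta$ and $-\theta$, we need another reason for $\theta\cdot v$ to stay away from zero.

We use a congruence. Every $v\in V$ will satisfy $\theta\cdot v\equiv(p-1)/2\pmod p$ for every possible $\theta$. The number of possible $\theta$ will be an arbitrarily large power of $n$, yet all these congruences together must leave $V$ rich enough for Lemma 7. This is possible because they are highly dependent modulo $p$.

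### 6.1 The Construction

Fix integers $h\ge6$ and $D\ge2$, and a prime $p>hD$. Let $q=p^\ell$, where $\ell$ will be large. We index coordinates by

$$\Omega=\mathbb F_q\times\mathbb F_q^h,\qquad n=|\Omega|=q^{h+1}.$$

A *curve* is a set

$$\{(\lambda,Q_1(\lambda),\ldots,Q_h(\lambda)):\lambda\in\mathbb F_q\},$$

where $Q_1,\ldots,Q_h$ are polynomials over $\mathbb F_q$ of degree less than $D$. We identify a curve with its indicator vector $\theta\in\{0,1\}^\Omega$, which has $q$ ones. Let $\mathcal C\subseteq\mathbb F_p^\Omega$ be the span of all curves, and let $\rho=\dim\mathcal C/n$.

**Lemma 9** *We have $\rho\le(1-p^{-h-1})^\ell$.*

**Proof** The monomials $\xi_0^{a_0}\cdots\xi_h^{a_h}$ with $0\le a_i<q$ form a basis of the functions $\Omega\to\mathbb F_q$. Write each exponent with $\ell$ digits in base $p$. Suppose that in some position all $h+1$ exponents have the digit zero. We claim that the monomial sums to zero on every curve.

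As a function on $\mathbb F_q$, the $p$th power of $\xi^a$ is $\xi^{a'}$, where $a'$ is obtained by shifting the digits of $a$ cyclically. Raising the monomial to a suitable power $p^j$ therefore moves the common zero to the leading position. All exponents are then at most $q/p-1$. The restriction of this new monomial to a curve is a polynomial in $\lambda$ of degree at most

$$hD(q/p-1)<q-1 .$$

Such a polynomial sums to zero over $\mathbb F_q$. The map $\xi\mapsto\xi^{p^j}$ is additive and injective, so the original sum is zero too.

Only $(p^{h+1}-1)^\ell$ monomials have no common zero digit. This number therefore bounds the rank over $\mathbb F_q$ of the incidence matrix of curves and points. The rank over $\mathbb F_p$ is the same, and dividing by $n$ proves the lemma. ■

Let $|u|$ denote the number of nonzero coordinates of $u$. The next lemma shows that $\mathcal C$ has few sparse vectors.

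**Lemma 10** *Let $\alpha=1/(2p^2)$. For all sufficiently large $\ell$,*

$$\sum_{u\in\mathcal C\setminus\{0\}}e^{-\alpha|u|}\le\frac12 .$$

**Proof** Choose $I\subseteq\Omega$ of size $\rho n$ such that restriction to $I$ is a bijection from $\mathcal C$ to $\mathbb F_p^I$. Translations of $\Omega$ permute the curves, so every translate $I+g$ has the same property. Let $|u|_g$ count the nonzero coordinates of $u$ in $I+g$. For uniform $g\in\Omega$ we have $\mathbb E_g|u|_g=\rho|u|$. By Jensen's inequality,

$$\sum_{u\in\mathcal C}e^{-\alpha|u|}\le\mathbb E_g\sum_{u\in\mathcal C}e^{-(\alpha/\rho)|u|_g}=\big(1+(p-1)e^{-\alpha/\rho}\big)^{\rho n}\le\exp\big(pn\,e^{-\alpha/\rho}\big).$$

Here $\ln n$ is linear in $\ell$, while $1/\rho$ grows at least exponentially in $\ell$ by Lemma 9. The right-hand side thus tends to $1$, which is the contribution of $u=0$. ■

Now define

$$V=\Big\{v\in\{-1,1\}^\Omega:\ \theta\cdot v\equiv\tfrac{p-1}2\pmod p\ \text{ for every curve }\theta\Big\}.$$

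**Lemma 11** *For all sufficiently large $\ell$, the set $V$ is nonempty and satisfies the hypothesis of Lemma 7 with $K=3$.*

**Proof** Let $v_0\in\mathbb Z^\Omega$ equal $(p-1)/2$ at the points whose first coordinate is zero, and $0$ elsewhere. Each curve contains exactly one such point. Hence a sign vector $v$ belongs to $V$ exactly when $u\cdot(v-v_0)=0$ in $\mathbb F_p$ for all $u\in\mathcal C$. With $\omega=e^{2\pi\sqrt{-1}/p}$, this gives

$$|\mathcal C|\,\mathbf 1[v\in V]=\sum_{u\in\mathcal C}\omega^{u\cdot(v-v_0)}. \tag{5}$$

For $b\in[-1,1]^\Omega$, let $\mu_b$ be the product distribution on $\{-1,1\}^\Omega$ with $\mu_b(v)$ proportional to $e^{b\cdot v}$. If $u_i\ne0$, then $|\sin(2\pi u_i/p)|\ge\sin(\pi/p)\ge2/p$, because $p$ is odd. Since $\cosh^2 1<4$,

$$\big|\mathbb E_{\mu_b}\,\omega^{u_iv_i}\big|^2=1-\frac{\sin^2(2\pi u_i/p)}{\cosh^2b_i}\le1-\frac1{p^2}\le e^{-2\alpha}.$$

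Take the expectation of Equation (5) under $\mu_b$. The term $u=0$ equals one, and every other term has modulus at most $e^{-\alpha|u|}$. Lemma 10 yields

$$\tfrac12\le|\mathcal C|\,\mu_b(V)\le\tfrac32 .$$

In particular, $V$ is nonempty. For uniform $v\in V$,

$$\mathbb E\,e^{b\cdot v}=\frac{\mu_b(V)}{\mu_0(V)}\prod_i\cosh b_i\le3e^{\|b\|^2/2}.\qquad■$$

### 6.2 Analysis

We are ready to prove the main lower bound.

**Theorem 12** *For every $C>0$ and $\epsilon>0$, the following holds for all sufficiently small $\gamma$. Every deterministic algorithm that keeps at most $\exp(\gamma^{-2+\epsilon})$ prototypes makes more than $\gamma^{-C}$ mistakes on some $(2,\gamma)$-separable sequence. The separating competitor has one distinct prototype in the first class and two in the second.*

**Proof** Choose $h\ge6$ with $10/(h+2)<\epsilon$, then $D\ge2$ with $2D>C(h+2)$, and then a prime $p>hD$. These choices do not depend on $\gamma$. Let $q$ be the largest power of $p$ with $q^{h+2}\le\gamma^{-2}$, so that $q>\gamma^{-2/(h+2)}/p$. Let $N=\lfloor\exp(\gamma^{-2+\epsilon})\rfloor$. For small $\gamma$, Lemma 11 applies, and

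$$2\ln(3N)\le q^{h-3},\qquad q^D-1>\gamma^{-C},\qquad 2D\le\sqrt{qn}.$$

Draw a curve $\theta$ by choosing all coefficients of $Q_1,\ldots,Q_h$ independently and uniformly. Give class $1$ the prototype $(2D/\sqrt{qn},\,0)$ and class $2$ the prototypes $(0,\,\pm\theta/\sqrt q)$. All three have norm at most one. For $v\in[-1,1]^\Omega$,

$$F_2(x_v)-F_1(x_v)=\frac{|\theta\cdot v|-2D}{\sqrt{2qn}} .$$

Since $qn=q^{h+2}\le\gamma^{-2}$ and $D\ge2$, we have $D/\sqrt{2qn}\ge\gamma$.

If $v\in V$, then $|\theta\cdot v|\ge(p-1)/2\ge3D$ for every curve. The first property in Lemma 6 thus holds with probability one.

Now let $z$ be an $N$-mean. Lemmas 7 and 11 give $\|z\|^2\le q^{h-3}$. Hence the set

$$B=\{i\in\Omega:|z_i|>1/q\}$$

has at most $q^{h-1}$ points. Any $D$ distinct points lie on the random curve with probability at most $q^{-hD}$. Indeed, the probability is zero if two of them share their first coordinate, and otherwise it equals $q^{-hD}$ by interpolation. Therefore

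$$\Pr\big[\theta\text{ contains at least }D\text{ points of }B\big]\le|B|^Dq^{-hD}\le q^{-D}.$$

Outside this event, the points of the curve in $B$ contribute at most $D-1$ to $|\theta\cdot z|$, and its other points contribute at most $q\cdot(1/q)=1$. Then $|\theta\cdot z|\le D$, and the margin on $(x_z,1)$ is at least $\gamma$.

The second property thus holds with $\delta=q^{-D}$. Lemma 6 gives at least $q^D-1>\gamma^{-C}$ mistakes. ■

We now combine the bounds. Let $N_C(s,\gamma)$ be the least $N$ such that, in every dimension, some deterministic algorithm with at most $N$ prototypes makes at most $(s/\gamma)^C$ mistakes on all two-class $(s,\gamma)$-separable sequences.

**Corollary 13** *Fix $C>2$ and let $\gamma\to0$. Then $N_C(1,\gamma)=2$, while uniformly over $s\ge2$,*

$$N_C(s,\gamma)=s^{\gamma^{-2+o(1)}}.$$

*For $s\ge1/\gamma$ we have $N_C(s,\gamma)=s^{\Theta(1/\gamma^2)}$, with constants that depend only on $C$. The upper bounds are attained by ultraconservative algorithms.*

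**Proof** For small $\gamma$, the mistake bound of Theorem 5 is at most $(s/\gamma)^C$ for every $s$. Hence $N_C(s,\gamma)\le2s^{C_0/\gamma^2}$. One prototype never suffices, since it predicts the same label on all instances.

If $2\le s<1/\gamma$, the allowed number of mistakes is at most $\gamma^{-2C}$. For every $\epsilon>0$ and small $\gamma$, Theorem 12 gives $\log_sN_C\ge\gamma^{-2+\epsilon}/\ln(1/\gamma)$.

If $s\ge1/\gamma$, the allowed number of mistakes plus one is at most $s^{2C+1}$, which is less than $e^{\sqrt s/4}$ for small $\gamma$. Theorem 8 then gives $\log_sN_C\ge c/((2C+2)\gamma^2)$. ■

## 7. Summary

We extended ultraconservative learning to several prototypes per class. The mistake bound of Crammer and Singer survives up to logarithmic factors, under their constraints on the update. The size of the hypothesis does not survive. As soon as one class of the target has a second prototype, a polynomial mistake bound requires $\exp(\gamma^{-2+o(1)})$ prototypes, and our algorithms show that this is the right exponent.

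The lower bounds concern prototypes in the space where the margin is assumed. They do not apply to learners that move to a richer feature space or take a vote, or that secretly redraw a random hypothesis on every round. They are not computational hardness results for unrestricted learners.

Three questions remain. The first is whether the guarantees of Theorem 5 can be achieved in time polynomial in the number of prototypes. The second is whether the $o(1)$ in Corollary 13 can be removed for constant $s$. The third is to find the exact tradeoff between mistakes and prototypes when exponentially many mistakes are allowed.

## Appendix A. Technical Proofs

**A binomial estimate.** Let $\theta$ be a uniform sign vector and fix $v\in\{-1,1\}^n$. If $0<\beta\le1/2$ and $\beta^2n\ge2$, then

$$\Pr[\theta\cdot v\ge\beta n]\ge\tfrac14e^{-8\beta^2n}. \tag{6}$$

Denote this probability by $P$. Let $\mu$ be the distribution under which the signs $\theta_iv_i$ are independent with mean $2\beta$. Its relative entropy from the uniform distribution is at most $4\beta^2n$. By Chebyshev's inequality, $\mu$ gives the event probability at least $1-1/(\beta^2n)\ge1/2$. The data processing inequality therefore yields

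$$4\beta^2n\ge\tfrac12\ln(1/P)-\ln2 ,$$

which is Equation (6). ■

**Lemma 6 for independent examples.** Assume the hypotheses of Lemma 6 with $\delta\le1/2$, and put $m=\lfloor1/(2\delta)\rfloor$. Consider a possibly randomized algorithm with at most $N$ prototypes whose entire state changes only on mistakes. We show that there is a distribution of examples, separable with margin $\gamma$, on which it eventually makes $m$ mistakes with probability at least $1/2$.

Run the algorithm on independent uniform draws from $Z$. Every hypothesis errs somewhere on this finite set, so almost surely $m$ mistakes occur. An independently drawn competitor has margin at least $\gamma$ on the first $m$ mistaken examples with probability at least $1/2$. Hence some fixed competitor does so with probability at least $1/2$.

Delete from the stream all examples on which this competitor has margin less than $\gamma$. What remains is an independent, identically distributed stream that is separable with margin $\gamma$. On the event above, every example deleted before the $m$th mistake was classified correctly and left the state unchanged. The algorithm therefore makes the same $m$ mistakes on the remaining stream. ■
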